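# APPROXIMATE SOLUTIONS NEED NOT PERSIST UNDER THE PROXIMAL POINT METHOD WITH REMOTEST SET CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the zero sets of finitely many maximal monotone operators all come within a small distance $\delta_*$ of the origin. The proximal point method with remotest set control is then known to reach an approximate common zero. We ask whether the later iterates remain approximate solutions. In an infinite-dimensional Hilbert space the answer is negative, even for two operators and exact computations. For every $\delta_*>0$ there is such a pair with a stable periodic trajectory in the unit ball whose residual reaches an absolute positive constant in every period. For trajectories in the unit ball of $R^d$ and a constant proximal parameter, we bound the worst limiting residual above and below by powers of $\delta_*$ whose exponents are exponentially small in $d$. Consequently, the least dimension in which residuals of constant size can recur is of order $\log\log(1/\delta_*)$.

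**Keywords.** Inconsistent problem; Monotone operator; Periodic trajectory; Proximal point method; Remotest set control.

**2020 Mathematics Subject Classification.** 47H05, 47J25, 90C25.

## 1. Introduction

The proximal point method [11] can be used to find a common zero of several monotone operators [15]. Under remotest set control, each iteration applies the resolvent which moves the current point farthest. If a common zero exists and the computations are exact, then the residuals tend to zero; see [4, 5] for convergence results on this control. Zaslavski [16] recently replaced the existence of a common zero by the existence of a point close to every zero set, and proved that the method still reaches an approximate solution. His theorem stops at that iterate. In this paper we study what happens afterwards.

Let $X$ be a real Hilbert space, and let $B(x,s)$ denote the closed ball with center $x$ and radius $s$. Let $T_1,\dots,T_m:X\to2^X$ be maximal monotone operators with zero sets $F(T_i)$. By Minty's theorem [10], the resolvents $J_i=(I+T_i)^{-1}$ are defined on all of $X$, and

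$$\|J_ix-J_iy\|^2+\|(x-J_ix)-(y-J_iy)\|^2\le\|x-y\|^2,\quad x,y\in X.\tag{1}$$

We use a constant proximal parameter, absorbed into the operators. The *residual* of a point $x$ is

$$r(x)=\max_i\|x-J_ix\|.$$

It is 1-Lipschitz by (1). For $\delta\ge0$, a sequence $\{x_k\}_{k=0}^\infty$ is called a *$\delta$-trajectory* if for each $k$ there is an index $i$ such that

$$\|x_k-J_ix_k\|=r(x_k),\qquad\|x_{k+1}-J_ix_k\|\le\delta.$$

A $0$-trajectory is called *exact*. The assumption introduced in [16] is that, for some $z_*\in X$,

$$B(z_*,\delta_*)\cap F(T_i)\ne\emptyset,\quad i=1,\dots,m.\tag{2}$$

In [16], a point $x$ is an $\varepsilon$-approximate solution if for each $i$ there are $a\in B(x,\varepsilon)$ and $\xi\in T_i(a)$ with $\|\xi\|\le\varepsilon$. This holds when $r(x)\le\varepsilon$, and it implies $r(x)\le2\varepsilon$ by Lemma 2.1 below. Let $M\ge1$ bound $\|x_0\|$ and $\|z_*\|$, and let $\varepsilon\in(0,1/4]$. By [16, Theorem 3.1], if $\delta$ and $\delta_*$ are at most a small multiple of $\varepsilon^2/M$, then one of the first $O(M^2/\varepsilon^2)$ iterates is an $\varepsilon$-approximate solution.

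Our question is the following. *Can $\delta_*>0$ be chosen, in terms of $\varepsilon$ and $M$ only, so that all sufficiently late iterates of an exact trajectory in $B(z_*,M)$ are $\varepsilon$-approximate solutions?*

Related results suggest a positive answer. Bounded sequences obtained by alternating two resolvents converge weakly to a cycle [2], and there is an extensive theory of projection methods for inconsistent problems [6]. For one operator, bounds on all late iterates of a regularized method under nonsummable errors are obtained in [9], assuming a continuity property of the inverse operator. For subgradient methods, the last iterate is estimated in [13, 14] and, in finite dimension, in [3]. These last estimates rely on the convexity of the objective, and $r$ need not be convex.

We show that the answer is negative. Theorem 3.1 gives, for arbitrarily small $\delta_*$, two operators and an exact periodic trajectory on which the residual keeps returning to an absolute constant. No ties occur in the control, and the behavior is shared by an open set of starting points. Both the second operator and the inconsistency are necessary, since otherwise the residuals tend to zero.

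Theorem 4.1 shows that the answer becomes positive if $\delta_*$ may also depend on the finite dimension $d$ of $X$, even in the presence of computational errors. Together, the two theorems show that the worst limiting residual has a Hölder exponent $e^{-\Theta(d)}$ in $\delta_*$ (Corollary 4.2). We do not optimize the constants or determine the base of this exponential. To our knowledge, neither the periodic trajectories nor these bounds have appeared before. Section 5 shows that the phenomenon is absent for metric projections and for the alternating control.

Several ideas come from earlier work. Moving a point through successive orthogonal directions with little loss of norm is familiar from [7, 8]. Prescribing an operator on a finite set and then extending it is standard in worst-case analysis [12]. In the proof of Theorem 4.1 we select the last visits to a sequence of levels, as in [3]. The convexity argument which bounds the number of levels there is replaced by Lemma 2.3.

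## 2. Auxiliary Results

**Lemma 2.1.** *Let $T$ be maximal monotone, $J=(I+T)^{-1}$ and $\xi\in T(a)$. Then $\|x-Jx\|\le\|x-a\|+\|\xi\|$ for all $x\in X$.*

*Proof.* Since $a=J(a+\xi)$, we have $\|a-Ja\|\le\|\xi\|$. By (1), the mapping $I-J$ is nonexpansive. $\square$

**Lemma 2.2.** *Let $\{x_k\}$ be a $\delta$-trajectory and $\delta\le\varepsilon\le1$. Assume that $r(y)\le\varepsilon$, $\|x_k-y\|\le1$ and $r(x_k)\ge4\sqrt\varepsilon$. Then*

$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-\varepsilon.$$

*Proof.* Let $J$ be the resolvent used at $x_k$, and put $s=\|Jx_k-Jy\|\le1$. By (1),

$$s^2\le\|x_k-y\|^2-(4\sqrt\varepsilon-\varepsilon)^2\le\|x_k-y\|^2-9\varepsilon.$$

On the other hand, $\|x_{k+1}-y\|^2\le(s+2\varepsilon)^2\le s^2+8\varepsilon$. $\square$

Throughout the paper, the constants in $O(\cdot)$ are absolute.

**Lemma 2.3.** *There is a natural number $C_0$ with the following property. If $y_0,\dots,y_N\in R^d$ are distinct and*

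$$\|y_{l+1}-y_j\|\le\|y_l-y_j\|\quad\text{whenever }j<l<N,\tag{3}$$

*then $N\le C_0d$.*

*Proof.* We may assume that $y_N=0$. Put $v_l=y_{l+1}-y_l$ and $\Delta_l=\|v_l\|$. By (3), $\|y_j\|\le\|y_l-y_j\|\le\Delta_j$ for $j<l\le N$. Hence

$$2\langle y_j,y_l\rangle\le\|y_l\|^2,\qquad\Delta_l\le2\Delta_j\qquad(j<l<N).\tag{4}$$

For $j<l<N$ put $a_{l,j}=\|y_l-y_j\|^2-\|y_{l+1}-y_j\|^2\ge0$. We claim that

$$\sum_{l>j}(a_{l,j}/\Delta_l)^2=O(\Delta_j^2).\tag{5}$$

Fix $j$. For each integer $s$, let $I_s=\{l>j:\ 2^{s-1}<\Delta_l\le2^s\}$. If $I_s\ne\emptyset$, put $l_s=\min I_s$ and $w_s=2^{-s}y_{l_s}$, so that $\|w_s\|\le1$. If $l_s<l_t$, then (4) gives $t\le s+1$ and $2\langle w_s,w_t\rangle\le2^{t-s}$. Thus $\langle w_s,w_t\rangle\le2^{1-|s-t|}$ for all $s,t$. For real numbers $b_s$ it follows that

$$\Big\|\sum b_sw_s\Big\|^2+\Big\|\sum|b_s|w_s\Big\|^2=\sum_{s,t}(b_sb_t+|b_sb_t|)\langle w_s,w_t\rangle\le12\sum b_s^2.$$

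By duality,

$$\sum_s\langle w_s,y_j\rangle^2\le12\|y_j\|^2\le12\Delta_j^2.\tag{6}$$

Since the numbers $a_{l,j}$ are nonnegative,

$$\sum_{l\in I_s}a_{l,j}\le\sum_{l\ge l_s}a_{l,j}=\|y_{l_s}-y_j\|^2-\|y_j\|^2\le4^s+2^{s+1}|\langle w_s,y_j\rangle|.$$

Therefore $\sum_{l\in I_s}(a_{l,j}/\Delta_l)^2\le8\cdot4^s+32\langle w_s,y_j\rangle^2$. By (4), $2^s\le4\Delta_j$ whenever $I_s\ne\emptyset$. Summing over $s$ and using (6), we obtain (5).

For $l>j+1$ we have $2\langle v_l,v_j\rangle=a_{l,j+1}-a_{l,j}$. By (4) and (5),

$$\sum_{l>j}\langle v_l/\Delta_l,\,v_j/\Delta_j\rangle^2=O(1).$$

Thus the Gram matrix of the $N$ unit vectors $v_l/\Delta_l$ has trace $N$, rank at most $d$, and sum of squared entries at most $C_0N$, where $C_0$ is absolute. The Cauchy–Schwarz inequality for its eigenvalues gives $N^2\le dC_0N$. $\square$

## 3. The First Main Result

Put $\alpha=(19/20)^{1/2}$.

**Theorem 3.1.** *There is an absolute constant $c_*\in(0,1)$ with the following property. Let $d\ge204$ be an integer, $\dim X\ge d$ and $\delta_*\in(0,1)$. Then there exist maximal monotone operators $T_1,T_2$ on $X$ with*

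$$0\in F(T_1),\qquad F(T_2)\cap B(0,\delta_*)\ne\emptyset,$$

*and a periodic exact trajectory $\{x_k\}\subset B(0,1)$ such that:*

*(a) $\max_kr(x_k)\ge2c_*\delta_*^{23\alpha^d}$;*

*(b) $\|x_k-J_1x_k\|\ne\|x_k-J_2x_k\|$ for all $k$;*

*(c) every exact trajectory $\{\tilde x_k\}$ with $\tilde x_0$ sufficiently close to $x_0$ satisfies $\|\tilde x_k-x_k\|\le\|\tilde x_0-x_0\|$ for all $k$.*

*In particular, one can achieve $\max_kr(x_k)\ge c_*$ if $X$ is infinite-dimensional, or if $\dim X\ge C\log\log(16/\delta_*)$ for a suitable absolute constant $C$.*

The trajectory passes through levels $0,\dots,L$. At each level, $J_2$ turns the point slowly in one plane. Meanwhile $J_1$ turns it much faster in another plane, and $J_2$ undoes these fast steps. The slow turn gives $J_2$ just enough additional displacement to be selected when it is needed.

When the slow turn ends, this advantage disappears and $J_1$ performs a fast half-turn. The speed of that half-turn, divided by four, is the slow speed of the next level. Level $0$ uses the inconsistency to carry the point away from the origin, and the other levels lose almost no norm.

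*Proof.* **Step 1. Parameters.** Fix an integer $L\ge100$ and $\gamma\in(0,\gamma_*]$, where $\gamma_*<1/4$ is an absolute constant, small enough for the estimates below. Define

$$h_L=\gamma,\qquad4h_n=(4h_{n+1})^{20/19}\ \ (1\le n<L),\qquad\theta_n=h_n^{19}\ \ (1\le n\le L),$$

$$\theta_0=4h_1^{20},\qquad h_0=\theta_0^{1/5},\qquad\omega_n=h_n\theta_n\ \ (0\le n\le L),\qquad\mu=\omega_1h_1^3.$$

The ratios $h_n/h_{n+1}$ tend to zero uniformly as $\gamma_*\to0$, and

$$\theta_n\le h_n^5,\qquad\theta_n=4\omega_{n+1}\ \ (n<L),\qquad\mu\le\omega_nh_n^3\ \ (n\ge1).\tag{7}$$

We have $h_0=O(h_1^4)$ and, since $L\ge100$, also $h_1=O(\gamma^{100})$. Hence

$$\omega_0=O(\mu h_1)=O(\gamma^{60}\mu\omega_L^2).\tag{8}$$

Put $c_0=1/2$, $c_1=0$, and $c_n=-10\omega_{n-1}/\omega_n=-40h_{n-1}$ for $n\ge2$. Let

$$\rho_{-1}=0,\qquad\rho_n=c_n+(\rho_{n-1}^2+c_n^2)^{1/2},\qquad\kappa_n=\tfrac14\theta_n,\qquad\sigma_n=\tfrac34\theta_n(\rho_n-h_n^{5/2}).$$

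Then $\rho_0=1$ and $\rho_{n-1}-|c_n|\le\rho_n\le\rho_{n-1}$ for $n\ge1$. Thus $0.99\le\rho_n\le1$ and $\sigma_n\ge0.74\theta_n$ for $0\le n\le L$.

**Step 2. Operators.** We work in $R^{2L+3}$ with orthonormal coordinates $u_0,p_0,q_0,\dots,p_L,q_L$. Put $u_n=-p_{n-1}$ for $n\ge1$, and let $e$ be the unit vector of the $u_0$-axis. Let $N(s)$ be the normal cone of $[0,\infty)$ at $s$, so that $N(0)=(-\infty,0]$. An operator on a coordinate plane is regarded as an operator on the whole space whose other components are zero.

On the plane $(p_n,q_n)$ define the maximal monotone operators

$$A_n(p,q)=(\theta_nq,\ -\theta_np+N(q)),\qquad K_n(p,q)=(-\kappa_nq,\ \kappa_np+\sigma_n+N(q)).$$

Note that $0\in K_n(p,0)$ for $p\ge-2$. Let $T_1$ be the direct sum of the $A_n$. Then $0\in T_1(0)$. The resolvent $J_1$ leaves $u_0$ unchanged and acts on $y=p_n+iq_n$ by

$$y\mapsto\frac{y}{1-i\theta_n}\ \text{ if }q_n+\theta_np_n\ge0,\qquad y\mapsto p_n\ \text{ if }q_n+\theta_np_n\le0.\tag{9}$$

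On the plane $(u_0,p_0)$ define the monotone operator

$$D_0(u,p)=(\omega_0(p-1/2)+N(u),\ -\omega_0u).$$

For $1\le n\le L$, let $D_n$ be the operator on the plane $(u_n,p_n)$ whose graph consists of the following pairs, where $\omega=\omega_n$:

(D1) $((u,p),(\omega p,-\omega u))$ with $0\le u\le2$ and $p\ge0$;

(D2) $((u,0),(0,0))$ with $u\le0$;

(D3) $((0,p),(t,-\lambda))$, where one of the following holds:

- $p>0$, $\lambda=0$ and $0\le t\le\omega p$;
- $p=0$, $0\le\lambda\le10\omega$ and $t=0$;
- $p<0$, $\lambda=10\omega$ and $0\le t\le4\omega|p|$.

This operator is monotone. Within each family this is immediate. For two different families, mark the entries of the second pair by a tilde. The inner products of the differences are

$$\text{(D1), (D2): }\ \omega p|\tilde u|;\qquad\text{(D2), (D3): }\ \tilde t|u|-\tilde\lambda\tilde p;\qquad\text{(D1), (D3): }\ u(\omega\tilde p-\tilde t)+\tilde\lambda(p-\tilde p).$$

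All are nonnegative. For the last one with $\tilde p<0$, use $u(\omega\tilde p-\tilde t)\ge-10\omega|\tilde p|$.

Let $\Pi$ be the metric projection onto the cone $\{u_0=q_0=\dots=q_L=0,\ p_0\le0\}$, and put

$$Q=\sum_{n=0}^LK_n+\sum_{n=1}^LD_n+\mu\Pi.$$

Then $0\in Q(0)$, and

$$\langle\xi-\tilde\xi,a-\tilde a\rangle\ge\mu\|\Pi a-\Pi\tilde a\|^2\quad\text{for }\xi\in Q(a),\ \tilde\xi\in Q(\tilde a).\tag{10}$$

We shall use pairs $(a,\xi)$ of two kinds. A pair of the *first kind* satisfies $\xi\in(Q+D_0)(a)$. A pair of the *second kind* satisfies $u_0(a)=0$ and $\xi\in Q(a)+te$ for some $t\in[0,2\omega_0]$. The pairs of each kind form a monotone set.

We now construct a sequence starting at $x_0=0$. At each of its points $x$ we record a pair $(a,\xi)$, intended for the graph of $T_2$, in one of two ways.

- A *step pair* satisfies $a+\xi=x$, so it forces $J_2x=a$. We then apply the remotest resolvent. In a tie, we apply the one not used at the preceding step.
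- A *bounding pair* satisfies $\|x-a\|+\|\xi\|<\|x-J_1x\|$. By Lemma 2.1 it forces $J_1$ to be strictly remotest, and we apply $J_1$.

**Step 3. Step pairs at level $n$.** In Steps 3–5 we fix $n$ and omit it from the notation. A superscript minus marks a parameter of level $n-1$. We write $v=u_{n-1}$ and $w=q_{n-1}$; these coordinates are absent if $n=0$. Level $n$ starts at a point with

$$p=q=0,\qquad|u-\rho^-|\le h^3,\qquad0\le v\le2\omega^-,\qquad0\le w\le\theta^-u,\tag{11}$$

and all other coordinates zero. For $n=0$ this point is the origin.

Put $\bar\mu=\mu$ if $n\ge1$ and $\bar\mu=0$ if $n=0$. Given $u,p,q,w\in[0,3/2]$, consider the system

$$\begin{aligned}u-u'&\in\omega(p'-c)+\kappa^-w'+\bar\mu u'+N(u'),\\p-p'&=-\omega u'-\kappa q'+\bar\mu p',\\q-q'&\in\kappa p'+\sigma+N(q'),\\w-w'&\in\sigma^--\kappa^-u'+N(w').\end{aligned}\tag{12}$$

It is the resolvent equation of an affine monotone operator plus a normal cone, so it has a unique solution. By Lemma 2.1, this solution differs from $(u,p,q,w)$ by $O(\theta)$. The last three relations give $p'\ge0$, $q'\le q$ and $w'\le w$.

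Let $a$ be the point with coordinates $u',p',q',w'$ and all other coordinates zero. We use $(a,x-a)$ as the step pair at $x$.

The coordinates $v$ and $w$ disappear quickly. Only $J_2$ changes $u$ and $v$, and its first application annihilates $v$. While $w>0$, each application of $J_2$ annihilates $w$ or lowers it by at least $0.4\theta^-$. This preserves $w\le\theta^-u$, so an application of $J_1$ annihilates $w$ by (9). Hence $w=0$ after at most three steps, and $u'\ge1/2$ whenever $v$ or $w$ is nonzero.

The step pair is of the first kind if $n=0$ and of the second kind if $n\ge1$. To see this, we match the terms of (12) with the operators of Step 2.

- The terms with $\kappa,\sigma$ come from $K_n$, those with $\kappa^-,\sigma^-$ from $K_{n-1}$, and those with $\bar\mu$ from $\mu\Pi$.
- The terms with $\omega$ come from $D_n$, except that for $n\ge2$ the constant $-\omega c=10\omega^-$ comes from $D_{n-1}$ by (D3).
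- If $n\ge1$ and $u'=0$, the required $u$-component lies in $[0,\omega p'-\omega c]$. By (D3), it is supplied by $D_n$ and, if $n\ge2$, by $D_{n-1}$.
- The component $v$ is supplied by the term $te$ if $n=1$, and by the entry $t$ in (D3) for $D_{n-1}$ if $n\ge2$.

All the other summands of $Q$ admit the value zero at $a$.

**Step 4. The slow turn.** We use step pairs as long as (12) gives $u'>0$. Put $\zeta=u+i(p-c)$ and $R=\rho-c$, so that $1/2\le R\le1.01$. By (11), initially $\big||\zeta|-R\big|\le h^3$. We show by induction that, during this stage,

$$p\ge0,\qquad0\le q\le12\theta,\qquad|\zeta|=R+O(h^3).\tag{13}$$

More precisely, the inductive bound after $j\le4/\omega$ applications of $J_2$ is $\big||\zeta|-R\big|\le h^3+O((j+1)\omega h^3)$.

Under (13), the first two relations in (12), together with (7), give

$$\zeta=(1-i\omega)\zeta'+O(\omega h^3),\qquad|\zeta-\zeta'|\ge\omega/3.\tag{14}$$

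Suppose that $q\ge10\theta$. Then $J_1$ has already been applied at this level, so $w=0$. Also $q'>0$, and $p\le\rho+O(h^3)$ by (13). Therefore

$$q-q'=\kappa p'+\sigma\ge\theta(p-2h^{5/2}).$$

By (14) and (9),

$$\|x-a\|^2\ge\theta^2(h^2/9+p^2-8h^{5/2})>\theta^2(p^2+q^2)\ge\|x-J_1x\|^2.$$

Thus $J_1$ is applied only when $q<10\theta$. It raises $q$ by at most $2\theta$, so the bound $q\le12\theta$ is preserved.

At most one application of $J_1$ occurs with $w>0$. At that moment $q=0$, so $p$ stays nonnegative and changes by $O(\theta^2)$. At every other application of $J_1$, (14) gives $\theta|p+iq|\ge\omega/3$, whence $p\ge h/4$. By (9), such a step raises $q$ by at least $\theta h/5$ and lowers $p$ by at most $12\theta^2$. Hence a run of applications of $J_1$ has length $O(1/h)$, keeps $p\ge0$, and changes $\zeta$ by $O(\theta^2/h)=O(\omega h^3)$.

Consequently, each application of $J_2$, together with the preceding run of $J_1$, multiplies $\zeta$ by

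$$\frac{1+O(\omega h^3)}{1-i\omega}.$$

This changes $|\zeta|$ by $O(\omega h^3)$ and increases $\arg\zeta$ by an angle between $0.9\omega$ and $1.1\omega$. Since $\zeta$ stays in the closed right half-plane, there are fewer than $4/\omega$ such steps. This proves (13) and shows that the stage ends.

At its end $u'=0$, so $0\le u\le\omega(p'-c)$ by (12). Together with (13), this yields

$$0\le u\le2\omega,\qquad p=\rho+O(h^3),\qquad0\le q\le12\theta,\qquad v=w=0.\tag{15}$$

**Step 5. The fast half-turn.** We continue from (15) as long as $q+\theta p>0$. Put $y=p+iq$. We show below that $J_2$ is applied at most six times in this stage, and each such step moves $y$ by $O(\theta)$. Each application of $J_1$ turns $y$ through the angle $\arctan\theta$ and multiplies $|y|$ by $(1+\theta^2)^{-1/2}$. Since $q\ge0$ throughout, it follows inductively that the stage has $O(1/\theta)$ steps, during which

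$$|y|=\rho+O(h^3),\qquad\|x-J_1x\|=\theta(\rho+O(h^3)).\tag{16}$$

If $u>0$ and $p>0.9$, we record the step pair given by (12). Here $p'-c>1/3$, so an application of $J_2$ annihilates $u$ or lowers it by at least $\omega/3$. By (15), this can happen at most six times.

At all other points we record a bounding pair of the first kind. Let $a$ be obtained from $x$ by replacing $u$ with $0$. Let $\xi\in(Q+D_0)(a)$ be the sum of the following vectors:

- $(-\kappa q,\kappa p+\sigma)$ from $K_n$;
- $\mu\Pi a$, and $\omega_0\min\{0,p_0(a)-1/2\}e$ from $D_0$;
- if $p<0$ and $n\ge1$, a vector of length $10\omega$ from $D_n$;
- if $p<0$ and $n<L$, a vector of length $\omega_{n+1}|p|=\theta|p|/4$ along the $p_{n+1}$-axis, from $D_{n+1}$.

If $u=0$ and $p>0.9$, then $a=x$. The vectors in the second item are $O(\omega h^3)$ for $n\ge1$ and vanish for $n=0$. Hence

$$\|\xi\|\le\kappa|y|+\sigma+O(\omega h^3)=\theta\big(\rho-\tfrac34h^{5/2}+O(h^3)\big)<\|x-J_1x\|.$$

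If $p\le0.9$, the vectors in the first and last items are orthogonal. The squared norm of their sum is at most

$$\frac{\theta^2}{16}\big(10\rho^2+6\rho p+\min\{p,0\}^2+O(h^{5/2})\big)\le0.97\,\theta^2\rho^2.$$

The remaining vectors and $x-a$ are $O(\gamma\theta)$. By (16), we again have a bounding pair.

When the stage ends, $p<0$, $0\le q\le\theta|p|$ and $|p|=\rho+O(h^3)$. For $n<L$ this gives (11) at level $n+1$, because $h_n/h_{n+1}$ is small. At level $L$, (16) provides a point with

$$\|x-J_1x\|\ge\theta_L/2=\gamma^{19}/2.\tag{17}$$

**Step 6. The return.** After level $L$, put $u=-p_L$, $v=u_L$ and $w=q_L$. We use step pairs of the second kind given by

$$u-u'\in10\omega_L+\kappa_Lw'+\mu u'+N(u'),\qquad w-w'\in\sigma_L-\kappa_Lu'+N(w').$$

As in Step 3, the coordinates $v$ and $w$ disappear in the first few steps. Then $J_1x=x$, so only $J_2$ is applied. Each application except the last lowers $u$ by at least $10\omega_L$. The last one takes $u$ from $(0,10\omega_L]$ to $0$.

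We modify the last two steps by adding $D_0$, so that their pairs are of the first kind. The coordinate $p_L$ behaves as before, while $(u_0,p_0,q_0)$ makes the first two steps of level $0$. At both of these steps $p_0=O(\omega_0^2)$ and $q_0=0$, so (14) shows that $J_2$ is strictly remotest, here as well as at the start of level $0$. Thus the sequence returns to $x_2$, reaching it by $J_2$ as it did the first time. We continue it periodically.

Only finitely many pairs have been recorded. All points of the sequence and all first components of these pairs lie in $B(0,3/2)$.

Let $(a,\xi)$ be recorded as a pair of the second kind, and let $(\tilde a,\tilde\xi)$ be recorded as a pair of the first kind with $u_0(\tilde a)>0$. Then

$$\|\Pi a\|\ge\|\Pi\tilde a\|+10\omega_L.\tag{18}$$

Indeed, either $\tilde a$ comes from a step pair of level $0$, and then $\Pi\tilde a=0$, or it comes from the last two steps, and then $\|\Pi\tilde a\|\le10\omega_L$. If $a$ comes from levels $1,\dots,L$, then $\|\Pi a\|\ge1/2$. If $a$ comes from the return, (18) follows from the decrease of $u$ described above.

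**Step 7. A zero near the origin.** Let $f$ be the unit vector of the $q_0$-axis, and put $z=h_1(e-f)$. We arrange that every recorded pair satisfies

$$\langle\xi,a-z\rangle\ge0.\tag{19}$$

Write $\xi=\xi_Q+\xi_0$, where $\xi_Q\in Q(a)$ and, according to the kind of the pair, $\xi_0\in D_0(a)$ or $\xi_0=te$. Every recorded pair has $\langle\xi,f\rangle\ge0$. Since $\xi_Q\perp e$ and $0\in Q(0)$, (10) gives

$$\langle\xi,a-z\rangle\ge\mu\|\Pi a\|^2+h_1\langle\xi,f\rangle+\langle\xi_0,a-z\rangle.\tag{20}$$

For a pair of the second kind, the last term is at least $-2\omega_0$. Thus (19) follows from (18) and (8).

For a pair of the first kind, let $u',p'$ be the coordinates $u_0,p_0$ of $a$. Then

$$\langle\xi_0,a-z\rangle\ge\tfrac12\omega_0(h_1-u'-2h_1p')\ge-2\omega_0.$$

Put $\tau=2\omega_0/h_1=O(\theta_0h_1^3)$. By (20), inequality (19) can fail only if

$$\langle\xi,f\rangle<\tau\qquad\text{and}\qquad\big(u'>h_1/2\ \text{ or }\ p'>1/4\big).\tag{21}$$

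The second condition confines the pair to level $0$. The first excludes the bounding pairs of that level, for which $\langle\xi,f\rangle\ge\theta_0/4$.

Consider, then, a step pair of level $0$ which satisfies (21) and was recorded at $x$. Since $\tau<\sigma_0$, (12) gives $q'=0$ and $\|\xi\|\le\tau+O(\omega_0)=O(\theta_0h_1^3)$. During the slow turn, (13) implies $p\ge u^2-O(h_0^3)$, and during the half-turn $p>0.9$. In either case (21) gives $p\ge h_1^2/5$. Hence

$$\|x-J_1x\|\ge\theta_0h_1^2/10>2\|\xi\|+\tau.$$

In particular, $J_1$ was applied at $x$. Replace this pair by $(a,\xi+\tau f)$. The new pair is of the first kind, because $q'=0$ and $2\tau\le\sigma_0$. It satisfies (19), and the last inequality shows that it is a bounding pair at $x$. After these replacements, (19) holds for all recorded pairs, while the sequence and (18) are unchanged.

**Step 8. The operator $T_2$.** We check monotonicity between a recorded pair $(a,\xi_Q+te)$ of the second kind and a recorded pair $(\tilde a,\tilde\xi_Q+\tilde\xi_0)$ of the first kind. By (10), the inner product of their differences is at least

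$$\mu\|\Pi a-\Pi\tilde a\|^2+\langle te-\tilde\xi_0,\,a-\tilde a\rangle.$$

If $u_0(\tilde a)=0$, then $te-\tilde\xi_0$ is a multiple of $e$ and $a-\tilde a\perp e$, so the second term vanishes. Otherwise the second term is $O(\omega_0)$, while the first is at least $100\mu\omega_L^2$ by (18). By (8), the sum is nonnegative.

Together with (19), this shows that the recorded pairs and $(z,0)$ form a monotone set. Let $T_2$ be a maximal monotone extension of this set. Then $z\in F(T_2)$, and $x_2,x_3,\dots$ is a periodic exact trajectory for $T_1,T_2$.

**Step 9. Completion of the proof.** Add one more coordinate. On it, let $T_1$ and $T_2$ act as the normal cone operators of $\{0\}$ and $\{\eta\}$ respectively, where $0<\eta\le h_1$. Along the trajectory, this adds $\eta^2$ to the squared displacement of the resolvent not used at the preceding step, and nothing to the other. By our rule for ties and by periodicity, all the selections become strict when $\eta$ is small enough. This gives (b).

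Replace $T_i$ by $x\mapsto T_i(2x)/2$, which halves the trajectory, and renumber the trajectory from its first point. It now lies in $B(0,1)\subset R^{2L+4}$. By (17), $\max_kr(x_k)\ge\gamma^{19}/4$. The operator $T_2$ has a zero of norm at most $h_1\le(4\gamma)^{1/s}$, where $s=(19/20)^{L-1}$.

Now choose $L=\lfloor(d-4)/2\rfloor$ and $\gamma=\gamma_*\delta_*^s$. Then $h_1\le\delta_*$ and $19s\le19\alpha^{d-7}\le23\alpha^d$. Thus (a) holds with $c_*=\gamma_*^{19}/8$. We embed $R^{2L+4}$ in $X$ and take direct sums with the zero operator on its orthogonal complement.

Finally, let $g>0$ be the least difference between the two displacements along the trajectory. If $\|\tilde x_k-x_k\|<g/2$, then (1) shows that the same resolvent is selected at both points and that their distance does not increase. This proves (c). The last assertion of the theorem follows by taking $d$ so large that $23\alpha^d\log(1/\delta_*)\le\log2$. $\square$

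## 4. The Second Main Result

In finite dimension, approximate solutions do persist along bounded trajectories, with a loss which does not depend on the operators or on their number.

**Theorem 4.1.** *There is an absolute constant $\beta\in(0,1)$ with the following property. Let $\dim X=d<\infty$, $M>0$, $\varepsilon\in(0,1]$ and $0\le\delta\le\varepsilon M$. Let $\{x_k\}\subset B(z_*,M)$ be a $\delta$-trajectory. If $r(x_q)\le\varepsilon M$ for some $q$, then*

$$r(x_k)\le200M\varepsilon^{\beta^d}\quad\text{for all }k\ge q.$$

*Such an index $q$ exists if (2) holds and $\delta,\delta_*\le\varepsilon^2M/32$.*

*Proof.* After rescaling, we may assume that $M=1/2$. Put $N=C_0d+1$ and $\beta=2^{-C_0-1}$, with $C_0$ from Lemma 2.3. Define $\varepsilon_0=\varepsilon$ and $\varepsilon_{j+1}=10\sqrt{\varepsilon_j}$. This sequence is increasing, and

$$\varepsilon_N=100(\varepsilon/100)^{2^{-N}}\le100\varepsilon^{\beta^d}.$$

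Suppose that $r(x_K)>\varepsilon_N$ for some $K>q$. Since $r(x_K)\le r(x_q)+1\le2$, we have $\varepsilon_j\le1$ for $j<N$.

For $0\le j\le N$, let $k_j$ be the last index $k\in[q,K]$ with $r(x_k)\le\varepsilon_j$, and put $y_j=x_{k_j}$. As $r$ is 1-Lipschitz,

$$\varepsilon_j<r(x_{k_j+1})\le2r(y_j)+\delta.$$

For $j\ge1$ we have $\delta\le\sqrt{\varepsilon_{j-1}}$, and therefore

$$r(x_k)\ge4\sqrt{\varepsilon_{j-1}}>\varepsilon_{j-1}\quad\text{for }k_j\le k\le K.\tag{22}$$

Hence $k_0<\dots<k_N$ and $r(y_0)<\dots<r(y_N)$. In particular, the points $y_j$ are distinct.

Let $j<l<N$. Then $r(y_j)\le\varepsilon_{l-1}$. By (22) and Lemma 2.2, every step between $k_l$ and $k_{l+1}$ decreases the distance to $y_j$. Thus (3) holds, and Lemma 2.3 gives $N\le C_0d$, a contradiction.

For the last assertion, note that (2) implies $r(z_*)\le\delta_*$. If $r(x_k)>\varepsilon/2$ for all $k$, then Lemma 2.2 applies with $y=z_*$ and with $\varepsilon^2/64$ in place of $\varepsilon$. Every step would then lower $\|x_k-z_*\|^2$ by a fixed positive amount, which is impossible. $\square$

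Let $W_d(\delta_*)$ be the supremum of $\limsup_{k\to\infty}r(x_k)$ over all finite families of maximal monotone operators on $R^d$ which satisfy (2) with $z_*=0$, and over all their exact trajectories contained in $B(0,1)$.

**Corollary 4.2.** *For all $d\ge1$ and $\delta_*\in(0,1)$,*

$$2c_*\,\delta_*^{200\alpha^d}\le W_d(\delta_*)\le1200\,\delta_*^{\beta^d/2}.$$

*Two operators suffice for the lower bound. As $\delta_*\to0$, the least $d$ with $W_d(\delta_*)\ge c_*$ lies between two positive constant multiples of $\log\log(1/\delta_*)$.*

*Proof.* If $32\delta_*\le1$, the upper bound follows from Theorem 4.1 with $M=1$ and $\varepsilon=(32\delta_*)^{1/2}$. Otherwise it follows from $r(x_k)\le2$.

For $d\ge204$ the lower bound follows from Theorem 3.1. For $d<204$ we have $200\alpha^d\ge1$. In this case take the normal cone operators of two antipodal points of norm $\delta_*$. The trajectory which alternates between these points has residual $2\delta_*$.

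The last assertion follows from the two bounds by taking logarithms twice. $\square$

## 5. Two Cases of Persistence

The operator $T_1$ of Theorem 3.1 contains rotations. The next result shows that no such example exists when all the resolvents are metric projections. In that case a tolerance $\delta_*$ of order $\varepsilon^2/M$, as in [16], controls all late iterates of an exact trajectory in $B(z_*,M)$, in every dimension. The proof adapts the auxiliary sequence of Zamani and Glineur [13, 14].

**Proposition 5.1.** *Let each $T_i$ be the normal cone operator of a closed convex set, and let (2) hold with $0<\delta_*\le M$. Then every exact trajectory in $B(z_*,M)$ satisfies $r(x_k)\le5\sqrt{M\delta_*}$ for all $k\ge M^2/\delta_*^2$.*

*Proof.* Here $r$ is convex. Put $r_k=r(x_k)$. The variational inequality for projections gives

$$\|x_{k+1}-w\|^2\le\|x_k-w\|^2-r_k^2+2r_kr(w),\quad w\in X.\tag{23}$$

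Let $N=\lceil M^2/\delta_*^2\rceil$ and $K\ge N$. For $K-N\le k\le K$ put $t_k=1/(4(K-k)+4)$. Starting from $w_{K-N}=z_*$ and $\varphi_{K-N}=\delta_*$, define

$$w_{k+1}=(1-t_k)w_k+t_kx_k,\qquad\varphi_{k+1}=(1-t_k)\varphi_k+t_kr_k.$$

By convexity, $r(w_k)\le\varphi_k$. Put $V_k=\|x_k-w_k\|^2+\varphi_k^2/t_k$. Inequality (23) with $w=w_{k+1}$ gives

$$(1-t_k)^2V_k-V_{k+1}\ge(2\varphi_{k+1}-r_k)^2+t_kr_k^2\ge0.$$

Moreover, $V_{K-N}\le13M^2$ and

$$\prod_{n=2}^{N+1}\Big(1-\frac1{4n}\Big)^2\le\Big(\frac2{N+2}\Big)^{1/2}\le\frac{\sqrt2\,\delta_*}{M}.$$

Hence $r_K^2\le(\|x_K-w_K\|+\varphi_K)^2\le\frac54V_K\le25M\delta_*$. $\square$

**Remark 5.2.** The control is also essential. Let $m=2$, let $z_i\in F(T_i)\cap B(z_*,\delta_*)$, and suppose that a sequence obtained by alternating $J_1$ and $J_2$ is bounded. Then $J_2J_1$ has a fixed point $a$, and the step lengths converge to $\|v\|$, where $v=a-J_1a$; see [2]. Monotonicity gives

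$$\langle v,J_1a-z_1\rangle\ge0,\qquad\langle v,z_2-a\rangle\ge0.$$

Adding these inequalities, we obtain $\|v\|\le\|z_1-z_2\|\le2\delta_*$. By (1), the residual at an iterate does not exceed the larger of the two adjacent step lengths. Hence $\limsup_kr(x_k)\le2\delta_*$.

In Theorem 3.1 we may add to $T_2$ the normal cone operator of $B(0,4)$. The sum is maximal monotone [1], its resolvent is unchanged near the periodic trajectory, and all alternating sequences become bounded. Thus, in an infinite-dimensional space, one pair of operators has limiting residual at most $2\delta_*$ under alternation from every starting point, and at least $c_*/2$ under remotest set control from an open set of starting points.
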